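\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,mathpazo,amsmath,amssymb,amsthm,booktabs,microtype,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\EFX}{\mathrm{EFX}^{+}_{0}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\title{Fair Division Under Boolean Valuations:\\The Exact Threshold for $\EFX$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
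We consider allocations of indivisible items among $n$ agents who value every bundle at zero or one, with no assumption of monotonicity or normalization. Shah and Verma proved that a complete $\EFX$ allocation, a nonmonotone form of envy-freeness up to any item, exists if all $n$ agents value the empty bundle at one. We show that $\sqrt n-1$ such agents are enough, and that this bound is exact. That is, if $e$ agents value the empty bundle at one, then a complete $\EFX$ allocation is guaranteed if and only if $n\le(e+1)^2$. The proof of this characterization does not give an efficient algorithm. In the smaller range $n\le 2e+1$, we show that an allocation can be computed in polynomial time from value queries.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When items cannot be divided, envy is often unavoidable, and one asks instead that it vanish after an item is removed. Envy-freeness up to any item (EFX) demands this for every relevant item. For nonmonotone preferences there are several reasonable choices of the relevant items, and B\'erczi et al.~\cite{berczi} distinguish four of them. Boolean valuations, under which an agent classifies each bundle as acceptable or unacceptable in an arbitrary way, are a basic test case for these notions.

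Shah and Verma~\cite{shahverma} discovered that the guarantees available for Boolean valuations depend on how the agents regard the empty bundle. Let $Z$ consist of the agents who value it at zero, and $E$ of those who value it at one. For three variants of envy-freeness up to one item (EF1) and two variants of EFX, they determine exactly which values of $|Z|$ guarantee existence. Their central result concerns a further variant, $\EFX$: a complete $\EFX$ allocation exists whenever $Z=\varnothing$~\cite[Theorem~3]{shahverma}. If $|Z|=1$, there is even an envy-free allocation, while if $E=\varnothing$, an $\EFX$ allocation may not exist~\cite{berczi}. These results leave open all profiles with $|Z|\ge2$ and $|E|\ge1$.

This paper settles those profiles. The answer is quadratic in $e=|E|$, because the agents of $E$ can help in two ways. Suppose that the agents of $Z$ want any bundle with at least $K$ items, and that the agents of $E$ want only the empty bundle. An agent of $E$ can always be given a single item. If $K\le e+1$, the agents of $E$ can therefore take whatever remains once bundles of size $K$ have been formed. If $K>e+1$, each of them can instead hold $e+1$ items without being envied. Together they can take one item from each of $e(e+1)$ bundles of size $K$, after which nobody wants those bundles. We prove that this count gives the right answer for arbitrary Boolean valuations.

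\subsection*{Our contributions}

\textbf{The exact threshold} (\Cref{sec:threshold}). A complete $\EFX$ allocation is guaranteed for Boolean valuations if and only if $n\le(|E|+1)^2$ (\Cref{thm:main}). Thus the hypothesis of Shah and Verma is needed for only $\sqrt n-1$ of the $n$ agents. For example, one, two, and three agents in $E$ allow up to $3$, $7$, and $13$ agents in $Z$, and no more. We quote the case $Z=\varnothing$ from~\cite{shahverma} and prove all the others. The proof builds a sequence of partial allocations, and shows that a few leftover items can be absorbed by retracing this sequence backwards. When the sequence cannot be continued, a two-coloring argument completes the allocation.

\medskip\noindent\textbf{Efficient computation} (\Cref{sec:algorithm}). If $|Z|\le|E|+1$, a complete $\EFX$ allocation can be found in polynomial time (\Cref{thm:algorithm}). The algorithmic part of~\cite[Theorem~3]{shahverma} therefore survives when about half of the agents lie in $Z$.

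\section{Related work}

\paragraph{Existence of EFX.} \Cref{tab:known} lists the results on $\EFX$ for Boolean valuations. Bhaskar et al.~\cite{bhaskar} proved the weaker EF1 guarantee for $Z=\varnothing$. They also showed that, with three values in place of two, even the weakest of the four EFX variants can fail for two identical agents. EFX can fail for monotone goods~\cite{akrami} and for additive chores~\cite{hetao} as well.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Boolean profiles & Complete $\EFX$ allocation & Source\\
\midrule
$E=\varnothing$ & May not exist & B\'erczi et al.~\cite{berczi}\\
$Z=\varnothing$, identical valuations & Exists & B\'erczi et al.~\cite{berczi}\\
$|Z|\le1$ & Exists & Shah and Verma~\cite{shahverma}\\
$|Z|\le|E|^2+|E|+1$ & Exists & \Cref{thm:main}\\
$|Z|\ge|E|^2+|E|+2$ & May not exist & \Cref{thm:main}\\
\bottomrule
\end{tabular}
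\caption{Existence of $\EFX$ allocations for Boolean valuations.}
\label{tab:known}
\end{table}

\paragraph{Techniques.} We build on several known ideas. Setting aside a group of satisfied agents whose bundles nobody else wants is the step behind the lone-divider method and envy-free matchings~\cite{efm}; it also drives the peel-and-match algorithm of~\cite{shahverma}. Minimal acceptable bundles are used in~\cite{berczi}, and maximal low-valued bundles enlarged by one item in~\cite{bhaskar}. Our coloring argument adapts the standard elementary proof of the two-color case of the theorem of Alon, Frankl, and Lov\'asz~\cite{afl} on disjoint sets of one color. Our counterexample extends the two-agent example of~\cite{berczi}.

\section{Preliminaries}

An instance consists of a set $N$ of $n$ agents, a finite set $M$ of items, and valuations $v_i:2^M\to\{0,1\}$. An \emph{allocation} $(A_1,\dots,A_n)$ partitions $M$ into possibly empty bundles; all our allocations are thus complete. Put $Z=\{i:v_i(\varnothing)=0\}$, $E=N\setminus Z$, $z=|Z|$, and $e=|E|$. We abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ to $S+g$ and $S-g$.

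Agent $i$ \emph{approves} $S$ if $S\ne\varnothing$ and $v_i(S)=1$. As in~\cite{shahverma}, $S$ is \emph{robust} for $i$ if $v_i(S)=1$ and $v_i(S-g)=1$ for all $g\in S$. A bundle with at most one item is never robust for an agent of $Z$.

\subsection{The fairness notion}

\begin{definition}[$\EFX$~\cite{berczi}]
Suppose that $v_i(A_i)<v_i(A_j)$. The \emph{tested} items for this pair are those $g\in A_j$ with $v_i(A_j-g)<v_i(A_j)$ and those $g\in A_i$ with $v_i(A_i-g)\ge v_i(A_i)$. An allocation is $\EFX$ if every such pair has a tested item, and each of its tested items $g$ satisfies $v_i(A_i-g)\ge v_i(A_j-g)$.
\end{definition}

\begin{lemma}\label{lem:suff}
An allocation is $\EFX$ if every agent $i$ satisfies one of the following:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $i$ approves $A_i$;
\item $i\in E$ and $|A_i|\le1$;
\item $v_i(A_j)=0$ for all $j\ne i$;
\item $i\in Z$, $A_i=\varnothing$, and no allocated bundle is robust for $i$.
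\end{enumerate}
\end{lemma}
\begin{proof}
Under (a) or (c), agent $i$ has no envy. Removing a tested item from an envied bundle lowers its value to zero, so it always ends the envy. Under (b), an envious agent holds exactly one item; this item is tested, and removing it raises her value to one. Under (d), she holds no item, and each envied bundle contains a tested item because it is not robust.
\end{proof}

\subsection{Matchings}

A \emph{family} is a collection of pairwise disjoint nonempty bundles. A \emph{matching} pairs bundles with distinct agents who approve them. A family is \emph{matchable into} $P\subseteq N$ if some matching pairs all of its bundles with agents of $P$. It is \emph{closed for $P$} if, in addition, the number of agents of $P$ who approve at least one of its bundles equals the number of bundles. The empty family is closed.

Besides Hall's theorem, we use two facts about bipartite graphs. First, augmenting paths turn any matching into a maximum matching that still covers every vertex it covered. Second, if one matching covers a given set of bundles and another covers a given set of agents, then some matching covers both sets. This is the Mendelsohn--Dulmage theorem~\cite{md}.

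\begin{lemma}\label{lem:hall}
Suppose that each bundle of a family $\cB$ is approved by an agent of $P$, and that no nonempty subfamily is closed for $P$. Then $\cB$ is matchable into $P\setminus\{a\}$ for every agent $a$. Hence $\cB$ stays matchable into $P$ when we add one disjoint bundle approved by an agent of $P$.
\end{lemma}
\begin{proof}
Suppose that some nonempty subfamily $\cD$ has at most $|\cD|$ approving agents in $P$, and take a minimal one. If $|\cD|=1$, it has one approving agent. Otherwise, deleting a bundle from $\cD$ leaves at least $|\cD|$ approving agents. In both cases $\cD$ has exactly $|\cD|$ approving agents and satisfies Hall's condition, so it is closed, a contradiction. Thus Hall's condition holds even after $a$ is deleted.
\end{proof}

\section{The Exact Threshold}\label{sec:threshold}

\begin{theorem}\label{thm:main}
Let $e,z\ge0$ and $n=e+z\ge1$. Every Boolean instance with $|E|=e$ and $|Z|=z$ admits a complete $\EFX$ allocation if and only if $n\le(e+1)^2$, that is, $z\le e^2+e+1$.
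\end{theorem}

We first give the counterexample, and then develop three lemmas for the existence proof.

\subsection{Nonexistence above the threshold}

\begin{proposition}\label{prop:lower}
If $z\ge e^2+e+2$, some Boolean instance with $|E|=e$ and $|Z|=z$ has no $\EFX$ allocation.
\end{proposition}
\begin{proof}
Take $m=z(e+2)-1$ items. Agents of $Z$ value a bundle at one exactly when it has at least $e+2$ items, and agents of $E$ exactly when it is empty. Consider an $\EFX$ allocation.

Since $m-n(e+1)=z-1-e(e+1)>0$, some bundle has at least $e+2$ items. An agent of $Z$ with fewer items is therefore envious. Any item she held would be tested without ending her envy, so her bundle is empty. Such an agent exists because $m<z(e+2)$. Every bundle she envies must contain a tested item, so no bundle has more than $e+2$ items. Thus every agent of $Z$ holds $0$ or $e+2$ items.

An agent of $E$ with two or more items would envy the empty bundle even after losing one of them. So the agents of $E$ hold at most $e$ items in total. This contradicts $m\equiv e+1\pmod{e+2}$.
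\end{proof}

\subsection{States and positions}

Until \Cref{sec:proof}, we fix an instance with $e\ge1$ and $1\le z\le e^2+e+1$, and we \emph{assume that it has no $\EFX$ allocation}.

\begin{definition}[State]
A \emph{state} $\sigma$ divides $M$ into the bundles of a family $\cF$, possibly empty \emph{seeds} $L_1,\dots,L_k$, and a \emph{pool} $\Omega$, subject to the following conditions.
\begin{itemize}[nosep]
\item The family $\cF$ is closed for $N$. The set $P$ of \emph{active} agents consists of the $n-|\cF|$ agents who approve none of its bundles.
\item Each seed $L_i$ comes with a set of agents $P_i\supseteq P$. No agent of $P_i$ approves $L_i$, but for every $x\in\Omega$ some agent of $P_i$ approves $L_i+x$.
\item We have $|\Omega|\ge k$, and the \emph{size} $|\sigma|=|\cF|+k$ is at most $z$.
\end{itemize}
A set of items is \emph{wanted} if an active agent approves it, and \emph{null} otherwise.
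\end{definition}

Whenever we build an allocation from a state, the inactive agents receive the bundles of $\cF$ according to a matching, and so satisfy \Cref{lem:suff}(a).

An \emph{extension} of $\sigma$ is a family $\cB$ with $|\cF|+|\cB|\le z$ that consists of
\begin{itemize}[nosep]
\item one bundle $L_i\cup Y_i$ for each seed, where $Y_i\subseteq\Omega$ and an agent of $P_i$ approves $L_i\cup Y_i$; and
\item further subsets of $\Omega$, called \emph{free} bundles, which together are matchable into $P\cap Z$.
\end{itemize}
Each bundle is labeled by its seed or as free. Note that every $Y_i$ is nonempty. The extension is \emph{full} if $|\cF|+|\cB|=z$, and \emph{short} otherwise. The state is \emph{sound} if every extension is matchable into $P$ and no short extension has a nonempty subfamily that is closed for $P$.

The \emph{initial state} $\sigma_0$ has no seeds. Its family $\cF$ has as many bundles as possible, subject to being closed for $N$, being matchable into $Z$, and having at most $z-1$ bundles. All agents of $E$ are active in $\sigma_0$.

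\begin{definition}[Position]
A \emph{position} of $\sigma$ is a triple $(\cB,S,\mu)$, where $\cB$ is an extension, $S\subseteq\Omega$ is an empty or wanted set disjoint from the bundles of $\cB$, and $\mu$ matches some bundles of $\cB$, including all free ones, into $P\cap Z$. Agents of $P\cap Z$ not covered by $\mu$ are \emph{idle}. We require that neither $S$ nor any bundle of $\cB$ be robust for an idle agent. Items of $\Omega$ outside $S$ and the bundles of $\cB$ are \emph{leftover}. The position is \emph{winning} if one of the following holds:
\begin{enumerate}[label=\textup{(W\arabic*)},nosep,leftmargin=3.5em]
\item $S\ne\varnothing$, $\cB$ is short, and at most $e-1$ items are leftover;
\item $S=\varnothing$ and at most $e$ items are leftover;
\item $S=\varnothing$, $\cB$ is full, and $\sigma\ne\sigma_0$.
\end{enumerate}
The position is \emph{matchable} if $\cB$, together with $S$ when $S\ne\varnothing$, is matchable into $P$.
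\end{definition}

We will construct ever larger sound states that have no winning position. This must fail at size $z$, because of (W3).

\begin{lemma}\label{lem:base}
Every winning position of a sound state is matchable. Every matchable position of any state has a leftover item. The state $\sigma_0$ is sound and has no winning position.
\end{lemma}
\begin{proof}
The first assertion follows from soundness and, for (W1), from \Cref{lem:hall}.

Given a matchable position, augment $\mu$ to a matching of all its nonempty bundles into $P$, and allocate accordingly. Unmatched agents of $P\cap Z$ were idle, so they satisfy \Cref{lem:suff}(d) with the empty bundle. If the leftover items can be given one each to unmatched agents of $P\cap E$, the result is $\EFX$, contrary to our assumption. In particular, there is a leftover item.

An extension of $\sigma_0$ consists of free bundles and is therefore matchable into $P$. A nonempty closed subfamily of a short extension could be added to $\cF$. So $\sigma_0$ is sound. In a position of $\sigma_0$, the matching $\mu$ covers all of $\cB$. The augmentation above thus leaves $e$ agents of $E$ unmatched if $S=\varnothing$, and at least $e-1$ otherwise. This excludes (W1) and (W2).
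\end{proof}

\subsection{The packing lemma}

Given a state, call a subset of $\Omega$ \emph{live} if it is contained in a wanted set $T\subseteq\Omega$ with $|\Omega\setminus T|\ge k$. Subsets of live sets are live. The next lemma will allow us to keep adding items to a bundle. It is the only place where the bound on $z$ is used.

\begin{lemma}\label{lem:pack}
Let $\sigma$ be a state with $|\sigma|<z$ and no winning position. Then $\varnothing$ is live. Moreover, let $S\subseteq\Omega$ be empty or wanted, let $y\in\Omega\setminus S$, and let $\cJ$ be a family of subsets of $\Omega\setminus(S+y)$ with a matching $\nu$ of all its bundles into $P\cap Z$. Suppose that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $|\sigma|+|\cJ|<z$;
\item at least $k$ items of $\Omega$ lie outside $S$ and the bundles of $\cJ$; and
\item neither $S$ nor any bundle of $\cJ$ is robust for an agent of $P\cap Z$ not covered by $\nu$.
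\end{enumerate}
Then $S+y$ is live.
\end{lemma}
\begin{proof}
Let $k=0$. If $\Omega$ were null, giving it to an active agent of $Z$ would produce an $\EFX$ allocation; such an agent exists since $|\cF|<z$. So $\Omega$ is wanted, and all its subsets are live.

Now let $k\ge1$, so that $\sigma\ne\sigma_0$. The first assertion follows from the second, applied with $S=\varnothing$ and $\cJ=\varnothing$. Suppose that $S+y$ is not live. Let $k_1$ be the number of nonempty seeds, and put
\[
G=\Omega\setminus(S+y),\qquad w=|G|-k,\qquad q=|P|-k_1-1,\qquad j=\lceil k/q\rceil .
\]
We have $q\ge e+(z-1-|\sigma|)\ge e$ and $k\le z-1\le e(e+1)$. Therefore
\begin{equation}\label{eq:j}
j\le e+1,\qquad\text{and}\qquad j\le e\ \text{ if } q>e.
\end{equation}
A \emph{part} is a subset of $G$ with at most $j$ items. Our aim is to give parts with at least $k$ items in total to $q$ agents. The rest of the pool will then be null, and it can be allocated along with the seeds to the other $k_1+1$ active agents.

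\medskip\noindent\textbf{Step 1: few parts can be matched into $Z$.} Let $r$ be the largest number of parts in a family that is matchable into $P\cap Z$. We prove that
\begin{equation}\label{eq:r}
r+e\le q\qquad\text{and}\qquad r+e-1\le w.
\end{equation}

Both bounds use the following procedure. Fix a family $\cR$ of parts with a matching into $P\cap Z$, and call the partner of a part its \emph{owner}. Initially, some agents of $P\cap Z$ may hold disjoint sets that they approve. While some $T\in\cR$ is disjoint from all held sets, do the following.
\begin{itemize}[nosep]
\item If a subset of $T$ is approved by an empty-handed agent of $P\cap Z$, choose an inclusion-minimal subset with this property and give it to such an agent.
\item Otherwise the owner of $T$ already holds a set, and she exchanges it for $T$.
\end{itemize}
No agent becomes empty-handed, and each owner exchanges at most once, so the procedure stops. No set that it hands out is robust for an agent of $P\cap Z$ who is still empty-handed. A step adds at most one held set and raises the number of held items by at most $j$. At the end, every part of $\cR$ contains a held item.

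Whenever at most $z-|\sigma|$ sets are held and at least $k$ items of $\Omega$ are unheld, we can form an extension by adding one unheld item to each seed and declaring the held sets free. The bundles of the seeds are not robust for any agent of $P\cap Z$, because the seeds are null. We let $\mu$ match the held sets to their holders.

For the first bound, suppose that $r\ge z-|\sigma|$. Run the procedure with $|\cR|=z-|\sigma|$ and nothing held initially. Each held set lies in a part of $\cR$, and each part contains at most one. The extensions just described give positions whose second entry is $\varnothing$. The number of unheld items of $\Omega$ starts at $k$ or more and drops by at most $e+1$ per step. By (W2), it never lies between $k$ and $k+e$, so it stays above $k+e$. At the end exactly $z-|\sigma|$ sets are held, and (W3) applies. This contradiction gives $r\le z-1-|\sigma|\le q-e$.

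For the second bound, run the procedure with $|\cR|=r$, starting with $\cJ$ held according to $\nu$. Let $u$ count the unheld items of $\Omega\setminus S$. Suppose that $u\ge k$ and fewer than $z-|\sigma|$ sets are held, as is true initially by (i) and (ii). By (iii), we then have a position with a short extension and second entry $S$. As it satisfies neither (W1) nor (W2), we get $u\ge k+e$. If a step follows, then $r\ge1$, so $q>e$ and $j\le e$. After the step we still have $u\ge k$. We also still have fewer than $z-|\sigma|$ held sets, since otherwise replacing $S$ by $\varnothing$ gives (W3). Hence $u\ge k+e$ throughout. At the end $u\le k+w+1-r$, which proves~\eqref{eq:r}.

In particular, a family of parts that is matchable into $P$ has at most $r+e\le q$ members.

\medskip\noindent\textbf{Step 2: setting aside a closed family.} Choose a family $\cC$ of parts that is closed for $P$ and satisfies
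\[
k-\textstyle\bigl|\bigcup\cC\bigr|\le j\,(q-|\cC|),
\]
with as many members as possible; the empty family qualifies. Let $P'$ be the set of active agents who approve no member of $\cC$. Put $q'=q-|\cC|$ and $k'=\max\{0,k-|\bigcup\cC|\}$. Write $k'=s_1+\dots+s_{q'}$ with nonnegative integers that differ by at most one. Each is at most $j$.

A part disjoint from $\bigcup\cC$ is \emph{red} if an agent of $P'$ approves it, and \emph{blue} otherwise. It \emph{fits} index $i$ if its size lies between $s_i$ and $\max_\ell s_\ell$.

Let $\cD$ be a family of red parts that fit distinct indices. A nonempty subfamily closed for $P'$ could be added to $\cC$, so there is none, and \Cref{lem:hall} applies to $\cD$ and $P'$. Hence $\cC\cup\cD$ is matchable into $P$, and $|\cC|+|\cD|\le r+e$. If $\cC$ is empty, the matching can be chosen to avoid an agent of $E$, and the inequality is strict. In either case,
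\begin{equation}\label{eq:red}
|\cD|\le r+e-1\le w.
\end{equation}

\medskip\noindent\textbf{Step 3: finding disjoint blue parts that fit all $q'$ indices.} If $k'=0$, take empty parts. Otherwise $G\setminus\bigcup\cC$ has exactly $k'+w$ items, all initially unused.

Suppose that, for some unserved index $i$, the unused items contain both a red and a blue set of size $s_i$. Passing from one to the other by single exchanges, we find a red and a blue set of size $s_i$ whose union has $s_i+1$ items. We mark these items as used and declare $i$ served. Repeat this as long as possible.

Let $h$ be the number of served indices. Each has both a red and a blue part available, so $h\le w$ by~\eqref{eq:red}. If all indices are served, we are done. Otherwise, let $I$ be the set of unserved indices. Choose disjoint sets $X_i$ of unused items with $|X_i|=s_i$ for $i\in I$. Exactly $w-h$ \emph{spare} unused items remain. Put $s=\max_{i\in I}s_i$. All sets of $s$ unused items have the same color.

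\emph{Case (i): this color is blue.} Every red $X_i$ has $s-1$ items, and by~\eqref{eq:red} there are at most $w-h$ of them. Adding a spare item to each makes it blue, which completes the step.

\emph{Case (ii): this color is red.} We derive a contradiction. At least one $X_i$ has size $s$ and is red. Add a spare item to each $X_i$ of size $s-1$ in turn, making it red. The spare items cannot run out, since we would then have at least $h+1+(w-h)$ red parts, contrary to~\eqref{eq:red}. We thus obtain a family $\cD$ of red parts that fit all $q'$ indices.

Now $q=|\cC|+|\cD|\le r+e\le q$. So $r+e=q$, and every matching of $\cC\cup\cD$ into $P$ uses all agents of $E$. By \Cref{lem:hall}, such a matching can avoid any given agent of $P'$. Hence all agents of $E$ are matched to $\cC$, and $|\cC|\ge e$. It follows that $q>e$, so $s\le j\le e$ by~\eqref{eq:j}. Also $w\ge q-1\ge q'+e-1$ by~\eqref{eq:r}. The number of spare items that remain is therefore at least
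\[
w-h-(|I|-1)=w-q'+1\ge e\ge s.
\]
They contain one more red part. By \Cref{lem:hall}, some family of $q+1$ parts is matchable into $P$, which contradicts Step~1.

\medskip\noindent\textbf{Step 4: the allocation.} Let $B$ consist of the items of $\Omega$ outside $\bigcup\cC$ and the $q'$ blue parts. It contains $S+y$ and omits at least $k$ items of $\Omega$. Since $S+y$ is not live, $B$ is null. It is also nonempty.

Match $\cC$ to $P\setminus P'$. At most $r$ of these agents lie in $Z$, so $|P'\cap E|\le e-(|\cC|-r)\le q'$. Distribute the $q'$ blue parts, the $k_1$ nonempty seeds, and $B$ among the $q'+k_1+1$ agents of $P'$, one each, so that the agents of $P'\cap E$ receive blue parts.

No agent of $P'$ approves any allocated bundle, so those in $Z$ satisfy \Cref{lem:suff}(c). If every $s_i$ is positive, then all bundles are nonempty, and the agents of $P'\cap E$ satisfy (c) too. Otherwise every $s_i$ is at most one, and they satisfy (b). The allocation is $\EFX$, a contradiction.
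\end{proof}

\subsection{Adding a seed}

\begin{lemma}\label{lem:step}
Let $\sigma$ be a sound state with $|\sigma|<z$ and no winning position. Then there is a sound state $\sigma^+$ with $|\sigma^+|>|\sigma|$ and no winning position.
\end{lemma}
\begin{proof}
The symbols $\cF,P,k,\Omega$ and the words wanted, null, and live refer to $\sigma$ throughout.

\medskip\noindent\textbf{Choosing the seed.} By \Cref{lem:pack}, the null set $\varnothing$ is live. Let $L$ be inclusion-maximal among the null live subsets of $\Omega$. Then
\begin{equation}\label{eq:max}
\text{every live proper superset of $L$ is wanted.}
\end{equation}
As $L$ is properly contained in a wanted set that omits at least $k$ items of $\Omega$, we have $|\Omega\setminus L|\ge k+1$, and $L+x_0$ is live for some $x_0\notin L$. This set is wanted by~\eqref{eq:max}, and it is not robust for any agent of $P\cap Z$. For any other $x\in\Omega\setminus L$, apply \Cref{lem:pack} with $S=L+x_0$, $y=x$, and $\cJ=\varnothing$. It shows that $L+x$ is live, and hence wanted.

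We therefore obtain a state $\sigma'$ by making $L$ a new seed, with $P_{k+1}=P$ and pool $\Omega\setminus L$. Deleting the bundle of $L$ from an extension of $\sigma'$ leaves a short extension of $\sigma$. By soundness and \Cref{lem:hall}, this has two consequences. Every extension of $\sigma'$ is matchable into $P$, and each of its nonempty subfamilies that is closed for $P$ contains the bundle of $L$.

\medskip\noindent\textbf{Restoring soundness.} Consider the nonempty subfamilies of short extensions of $\sigma'$ that are closed for $P$. If there are none, put $\cC=\varnothing$. Otherwise choose one, $\cC$, in which the bundle of $L$ has as many items as possible and, subject to that, $|\cC|$ is largest. Obtain $\sigma^+$ from $\sigma'$ by adding $\cC$ to $\cF$ and deleting the seeds and pool items that it uses.

The extension containing $\cC$ gives each remaining seed its own pool item outside $\bigcup\cC$. So $\sigma^+$ is a state, and $|\sigma|<|\sigma^+|\le z$. Let $P^+$ be its set of active agents.

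If $\cB^+$ is an extension of $\sigma^+$, then $\cB^+\cup\cC$ is an extension of $\sigma'$. Indeed, the free bundles of $\cB^+$ are matchable into $P^+\cap Z$, and those of $\cC$ into $(P\setminus P^+)\cap Z$. A matching of $\cB^+\cup\cC$ into $P$ uses all of $P\setminus P^+$ on $\cC$, so $\cB^+$ is matchable into $P^+$. If $\cB^+$ is short, a nonempty subfamily closed for $P^+$ could be added to $\cC$, contrary to the choice of $\cC$. Hence $\sigma^+$ is sound.

\medskip\noindent\textbf{Excluding winning positions.} Suppose that $(\cB^+,S,\mu^+)$ is a winning position of $\sigma^+$. It is matchable by \Cref{lem:base}. By the Mendelsohn--Dulmage theorem, some matching between $\cC$ and $(P\setminus P^+)\cap Z$ covers all these agents and all free bundles of $\cC$. Add it to $\mu^+$ to obtain $\mu$, and put $\cB=\cB^+\cup\cC$. The idle agents are unchanged and approve no bundle of $\cC$. So $(\cB,S,\mu)$ is a matchable position of $\sigma'$ with the same leftover items.

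Let $B$ be the bundle of $L$, and let $\cX$ be the family of free bundles of $\cB$. We enlarge $B$ until $\cX\cup\{B\}$ is matchable into $P\cap Z$.

Suppose that it is not. Then $\mu$ does not cover $B$. A subfamily of $\cX\cup\{B\}$ that violates Hall's condition must contain $B$; write it as $\cJ\cup\{B\}$ with $\cJ\subseteq\cX$. The agents of $P\cap Z$ who approve one of its bundles are exactly the $\mu$-partners of $\cJ$. By \Cref{lem:base}, there is a leftover item $y$. Apply \Cref{lem:pack} to $\sigma$, with $B$ in the role of $S$ and with $\nu$ the restriction of $\mu$ to $\cJ$. Condition (i) holds because $|\sigma|+|\cJ|+1\le|\cF|+|\cB|\le z$. Condition (ii) holds because the sets $Y_1,\dots,Y_k$ are nonempty, and (iii) holds by the choice of $\cJ$. So $B+y$ is live, and by~\eqref{eq:max} it is wanted.

Replace $B$ by $B+y$. No idle agent approves $B$, so this is again a position of $\sigma'$, with one fewer leftover item. We check that it is matchable. This is known if $S=\varnothing$. If $S\ne\varnothing$, then the original position satisfied (W1), so the extension is short. It has no nonempty subfamily closed for $P$: either no short extension has one, or such a subfamily would contain $B+y$, which is larger than the bundle of $L$ in $\cC$. So \Cref{lem:hall} applies.

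After finitely many replacements, $\cX\cup\{B\}$ is matchable into $P\cap Z$. By the Mendelsohn--Dulmage theorem, some matching between $\cB$ and $P\cap Z$ covers $\cX\cup\{B\}$ and all agents covered by $\mu$. With this matching, and with $B$ declared free, we have a position of $\sigma$. We have not changed $S$ or whether the extension is full, and we have not added leftover items. So this position is winning, unless $\sigma=\sigma_0$ and the original position satisfied (W3).

In this remaining case $k=0$ and $|\cX|=z-1-|\cF|=|P\cap Z|-1$. As shown at the start of the proof of \Cref{lem:pack}, every subset of $\Omega$ is live. Among the families of $|\cX|$ subsets of $\Omega\setminus B$ that are matchable into $P\cap Z$, choose $\cX'$ with the fewest items. Fix a matching, and let $a$ be the agent of $P\cap Z$ that it misses. No bundle of $\cX'$ is robust for $a$, since we could otherwise delete an item from it and match it to $a$. The set $B'=\Omega\setminus\bigcup\cX'$ contains $B$, so it is wanted by~\eqref{eq:max}. If $a$ approves $B'$, then adding $B'$ as a free bundle gives a position of $\sigma_0$ satisfying (W2). Otherwise, taking $B'$ as the second entry gives one satisfying (W1).

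In every case $\sigma$ has a winning position, a contradiction.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:main}}{Theorem 1}}\label{sec:proof}

\begin{proof}
Necessity is \Cref{prop:lower}. For sufficiency, let $z\le e^2+e+1$. If $e=0$, there is a single agent. If $z=0$, we use~\cite[Theorem~3]{shahverma}, which states that a Boolean instance with $Z=\varnothing$ has a complete $\EFX$ allocation, computable in polynomial time from value queries.

Let $e,z\ge1$, and assume that some instance has no $\EFX$ allocation. Starting from $\sigma_0$, \Cref{lem:base,lem:step} produce a state of size $z$ with no winning position. It differs from $\sigma_0$, whose size is less than $z$. Adding a distinct pool item to each seed gives a full extension $\cB$, none of whose bundles is free or robust for an active agent of $Z$. With $S=\varnothing$ and the empty matching, this is a position satisfying (W3), a contradiction.
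\end{proof}

\section{Efficient Computation When \texorpdfstring{$|Z|\le|E|+1$}{|Z| <= |E|+1}}\label{sec:algorithm}

The proof above makes extremal choices among exponentially many families. A simpler argument is available when $E$ is large enough that each of its agents needs to take at most one item.

\begin{theorem}\label{thm:algorithm}
For Boolean instances with $|Z|\le|E|+1$, a complete $\EFX$ allocation can be computed in polynomial time from value queries.
\end{theorem}
\begin{proof}
The case $z=0$ is again~\cite[Theorem~3]{shahverma}. For $z\ge1$, we recursively compute an allocation in which all agents of $E$ satisfy \Cref{lem:suff}(b), and every agent of $Z$ satisfies (a), (c), or (d). Call a set \emph{good} if an agent of $Z$ approves it.

Start with $R=M$, and extract up to $z-1$ sets from $R$ as follows. If $R$ contains a good singleton, extract it. Otherwise, if $R$ is good, delete items from a copy of $R$ for as long as some deletion keeps it good, and extract the result. If neither applies, stop. Let $\cX$ be the extracted family. Each of its bundles is good, and ceases to be good when any one item is removed.

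Closed subfamilies are exactly the sets of bundles covered by envy-free matchings, and a largest envy-free matching can be found in polynomial time~\cite{efm}. If $\cX$ has a nonempty subfamily that is closed for $Z$, allocate it to its approving agents in $Z$ and recurse on the other agents and items. At least one agent of $Z$ remains. The remaining agents of $Z$ value the allocated bundles at zero, so their conditions are preserved.

Otherwise, \Cref{lem:hall} applies to $Z$ and every subfamily of $\cX$. If $R$ is good, then $|\cX|=z-1$, and we match $\cX\cup\{R\}$ to all of $Z$. If not, move the singletons of $\cX$ back into $R$, one at a time. If $R$ becomes good, stop and match $R$ and the remaining bundles into $Z$. None of these bundles is robust for an agent of $Z$, so the other agents may receive nothing.

Finally, suppose that $R$ never becomes good. At most $z-1\le e$ bundles remain in $\cX$. Remove one item from each, and give these items to distinct agents of $E$. None of them is a good singleton, because good singletons were extracted first. Give $R$ and the reduced bundles to distinct agents of $Z$. No allocated bundle is good, so every agent of $Z$ satisfies (c).

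There are at most $z$ recursive calls, and each takes polynomial time.
\end{proof}

\section{Discussion}

For the notions characterized in~\cite{shahverma}, existence depends only on whether $|Z|$ is zero, one, or larger. \Cref{thm:main} shows that $\EFX$ behaves differently: it depends on the sizes of both groups, and one group compensates for quadratically many agents of the other. The counterexample of \Cref{prop:lower} uses just two valuations. Both depend only on the number of items, and each is monotone in one direction. Allowing arbitrary Boolean valuations therefore does not move the threshold.

Two questions remain. We do not know whether an $\EFX$ allocation can be found with polynomially many value queries when $2e+1<n\le(e+1)^2$. It would also be interesting to know whether, for $n\le(e+1)^2$, there is always an ex-ante envy-free lottery over $\EFX$ allocations.

\section*{AI Disclosure}

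This paper, including its proofs, was produced by Claude, an AI system developed by Anthropic.

\end{document}
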